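\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Adversarial Debiasing with Uniform Noise\\ Reaches the Global Optimum in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
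Adversarial debiasing trains a classifier against an adversary that tries to recover a sensitive attribute from the classifier's score. The game is nonconvex, and existing analyses of gradient training either assume convexity or stop at stationary points. We prove a global guarantee. Suppose that a polynomial logistic adversary sees the score through uniform noise, mixed with decoys. Then noisy stochastic gradient descent-ascent, from any starting point and for any smooth classifier, comes within $\eps$ of the best possible trade-off between training loss and statistical parity in polynomially many steps, unless the classifier's Jacobian degenerates. The benchmark includes all randomized classifiers. For two-layer networks of polynomial width we show that degeneration is unlikely, which gives a guarantee for arbitrary labels and any number of groups. The proof shows that every suboptimal classifier has one score that can be improved by crossing an arbitrarily low barrier, and turns this fact into a functional inequality. With Gaussian noise of any variance, the objective has strict local minima with a constant optimality gap. For linear classifiers without the Jacobian condition, the problem is NP-hard.
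\end{abstract}

\section{Introduction}

A classifier trained only for accuracy can accept members of different demographic groups at very different rates. A standard remedy is to train it together with an adversary that guesses the group from the classifier's output, and to penalize the classifier when the guess is good \cite{edwards,louppe,madras,zhang}. The method needs only gradients, so it can be attached to any differentiable model.

A user of the method wants two things from it. The result should be fair, and it should give up no more accuracy than fairness requires. The second demand is the hard one, since a constant classifier meets the first. Celis and Keswani \cite{ck} studied both for an adversary that runs logistic regression on powers of the score. Their analysis assumes that the adversary's objective is jointly concave in the parameters of the two players. A cross-entropy adversary does not have this property, and the difficulty lies in the problem itself. Take two groups of two people. The score vectors $(1,-1;1,-1)$ and $(1,-1;-1,1)$ are both perfectly fair, while their midpoint reveals everybody's group.

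We show that gradient training can find the global optimum in spite of this. Our starting point is a detail of the model in \cite{ck}, which appends a uniform random number to the features so that the classifier can randomize. For a linear classifier, this adds uniform noise to the score. It turns out that the shape of this noise decides whether training can be trapped.

\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:main}) concerns simultaneous gradient descent-ascent with one sample per step and a small Gaussian perturbation of the weights. After polynomially many steps, with high probability, either the classifier is $\eps$-optimal among \emph{all randomized scores}, or the Jacobian of its scores is nearly singular. The classifier can be any bounded smooth model, the initialization is arbitrary, and the adversary is learned along the way. The excess price of fairness is therefore at most $\eps$ (Corollary~\ref{cor:price}).

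For two-layer networks of polynomial width we rule out the singular alternative (Theorem~\ref{thm:wide}). To our knowledge, this is the first polynomial-time guarantee of global optimality for gradient training against a cross-entropy adversary that enforces parity of the whole score distribution.

Two negative results explain the hypotheses. Gaussian noise in place of uniform noise creates bad local minima (Theorem~\ref{thm:gauss}). Without a condition on the Jacobian, even the linear case is NP-hard (Theorem~\ref{thm:hard}).

Excluding bad local minima would not be enough for a running-time bound. The objective is nonsmooth, and the adversary only approximates it. We prove a stronger property: for every small $b>0$, some single score can be slid so that the objective rises by at most $b$ on the way and ends at least $b$ lower (Lemma~\ref{lem:slide}). We then show that noisy gradient descent finds such slides, even on a uniformly perturbed objective (Lemma~\ref{lem:hardy}).

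\subsection{Notation}

The training set is $(x_i,y_i,z_i)_{i\in[N]}$, with features $x_i$, labels $y_i$ and groups $z_i\in[K]$. Group $z$ has $N_z\ge1$ members, and $p_z=N_z/N$. We write $A(s)=\log(1+e^s)$, $\sigma=A'$ and $\logit=\sigma^{-1}$. The log-loss is $\ell(s,y)=A(s)-ys$. The relative entropy between two Bernoulli laws is $\kl(\cdot\Vert\cdot)$, and $e_k$ is a standard basis vector. Unmarked norms are Euclidean or operator norms.

A \emph{randomized score} is a vector $S=(S_1,\dots,S_N)$ of bounded real random variables. A vector $s\in\R^N$ is a special case. The distribution functions of $S$ are
\[
F_z(t)=\frac1{N_z}\sum_{i:\,z_i=z}\PP[S_i\le t],\qquad F=\sum_zp_zF_z .
\]

\subsection{Fairness Metrics}

\begin{definition}[Statistical Parity]
A randomized score satisfies statistical parity if $F_z=F$ for all $z$.
\end{definition}

\noindent
In that case every threshold accepts all groups at the same rate. We measure violations by the following quantity. Lemma~\ref{lem:adv} shows that it is, up to a fixed factor, the information that our adversary receives about the group.

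\begin{definition}[Unfairness]
Let $a_z=\frac14+\frac12F_z$ and $a=\frac14+\frac12F$. The unfairness of $S$ is
\[
U(S)=\int_\R \cJ\big(F_1(t),\dots,F_K(t)\big)\,dt,\qquad \cJ=\sum_zp_z\kl(a_z\Vert a).
\]
\end{definition}

\noindent
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
U(S)\ge\frac12\sum_zp_z\int_\R(F_z-F)^2\,dt ,
\end{equation}
so $U$ vanishes exactly under statistical parity.

\section{Related Work}

Adversaries were applied to representations in \cite{edwards,madras} and to outputs in \cite{louppe,zhang}. The theory in these papers describes what holds if training reaches an optimum. Zhang et al.\ \cite{zhang} also project the classifier's gradient away from the adversary's, and \cite{ck} analyzes that update under the concavity assumption mentioned above. For a close relative of the update, Cao et al.\ \cite{cao} prove rates of convergence to stationary points without convexity. Stationarity is also the guarantee for the min-max fairness methods of \cite{renyi,fferm,fermi}. Rychener et al.\ \cite{rychener} construct unbiased stochastic gradients for penalties such as the energy distance. De Lara et al.\ \cite{delara} show that, in general, no convex penalty characterizes statistical parity.

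Global optimality has been obtained by other kinds of algorithm. Reductions \cite{agarwal,agarwal2} call an oracle that solves a learning problem to optimality. Post-processing \cite{chzhen,legouic} matches the quantiles of a fitted score across groups. The optimum that we compare against can thus be computed by other means. Our question is whether adversarial gradient training finds it.

For generative adversarial networks, Sun et al.\ \cite{sun} show that the empirical cross-entropy objective has exponentially many bad local minima. Adding noise to the discriminator's input was proposed in \cite{arjovsky,sonderby}. For the Coulomb discrepancy, the absence of bad local minima is studied in \cite{boufadene,coulomb}, using the fact that a potential is harmonic away from its charges. Lemma~\ref{lem:pot}(a) is a nonlinear, one-dimensional relative of that fact. Those works concern matching a fixed target, with no competing classification loss.

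We borrow several tools. Touching a graph with a line, as in Lemma~\ref{lem:slide}, is the idea of the Alexandrov--Bakelman--Pucci maximum principle. The time-averaged Fisher information bound for Langevin steps is due to Balasubramanian et al.\ \cite{bala}. Liu et al.\ \cite{liu} derive guarantees for Markov chains from a small Dirichlet form, without mixing. That Langevin noise overcomes uniformly small perturbations of the objective was shown in \cite{zlc}, and that it masks sampling noise in \cite{das}. We track the adversary as in \cite{lin}, and control wide networks as in \cite{du}. Tsipory et al.\ \cite{tsipory} have recently used Langevin noise to prove global convergence of wide networks for ordinary empirical risk.

\section{Model}\label{sec:model}

Fix a weight $\alpha>0$ on fairness, and let
\[
L_C(S)=\frac1N\sum_i\E\,\ell(S_i,y_i),\qquad \cL(S)=L_C(S)+\alpha U(S),\qquad \cL^*=\inf_S\cL(S).
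\]
The infimum is over all randomized scores. The zero score shows that $\cL^*\le\log2$.

\begin{definition}[Solution]
For $\eps\in(0,1]$, a vector $s\in\R^N$ is an $\eps$-solution if $\cL(s)\le\cL^*+\eps$.
\end{definition}

\subsection{Classifier}

The classifier has weights $w\in\R^n$ and gives sample $i$ the score $s_i(w)$. We assume that each $s_i$ is $C^2$ and that, for some $B,L\ge1$,
\begin{equation}\label{eq:smooth}
|s_i(w)|\le B,\qquad \norm{\nabla s_i(w)}\le L,\qquad \norm{\nabla^2s_i(w)}\le L\qquad\text{for all }w .
\end{equation}
Let $J(w)\in\R^{N\times n}$ be the Jacobian of $s$, and let
\[
\Omega_\kappa=\{w: J(w)J(w)^\top\succeq\kappa^2I\}.
\]

\subsection{Classification Loss}

We assume that the labels lie in $[\nu,1-\nu]$ for some $\nu\in(0,\frac12]$. Then $\ell(s,y_i)\ge\nu|s|$. Let $m$ be the number of distinct labels, so that $m=2$ in binary classification. We also assume
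\begin{equation}\label{eq:size}
N_z\ge\frac{14\,\alpha m}{\eps\nu}\qquad\text{for all }z .
\end{equation}
Both assumptions can always be arranged.

\begin{remark}[Hard labels]
If $y_i\in\{0,1\}$, train on the smoothed labels $\nu$ and $1-\nu$. The smoothed loss is at least $1-\nu$ times the original loss. Conversely, clipping a score at $\pm\log(1/\nu)$ does not increase $U$, and the smoothed loss of the clipped score exceeds the original loss by at most $\nu+\nu\log(1/\nu)$. So an $\eps$-solution for the smoothed labels is within $\eps+O(\nu\log(1/\nu))$ of optimal for the original ones.
\end{remark}

\begin{remark}[A noise input removes the size condition]\label{rem:copies}
Following \cite{ck}, give the classifier a random input, here uniform on a set of $Q=\lceil14\alpha m/(\eps\nu)\rceil$ values. This amounts to replacing each sample by $Q$ distinguishable copies. Then \eqref{eq:size} holds, and $m$ and $\cL^*$ are unchanged.
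\end{remark}

\subsection{Fairness Adversary}

Draw $i$ uniformly from $[N]$ and put $Z=z_i$. Let $\tilde s$ be the score $s_i$ with probability $\frac12$, and each of the \emph{decoys} $-B$ and $B$ with probability $\frac14$. The adversary observes
\[
O=\tilde s+2B\zeta\in[-B,3B],\qquad \zeta\sim\mathrm{Uniform}[0,1].
\]
As in \cite{ck}, it is a logistic regression on polynomial features. We use the Bernstein basis $\varphi_j(o)=\binom dj\,v^j(1-v)^{d-j}$, where $v=(o+B)/(4B)$, and set
\[
q_u(z\mid o)\ \propto\ p_z\exp\Big(\sum_{j=0}^du_{zj}\varphi_j(o)\Big),\qquad u\in\cU=[-2,2]^{K(d+1)} .
\]
The noise $\zeta$ and the decoys are used only in training. The decoys keep the logits of the best adversary bounded.

\subsection{Fairness Adversary Loss}

The adversary's gain in log-likelihood over a blind guess, scaled by the width of the noise, is
\[
L_F(s,u)=2B\,\E\log\frac{q_u(Z\mid O)}{p_Z}.
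\]
For a small $\rho>0$, the classifier minimizes and the adversary maximizes
\[
G(w,u)=L_C(s(w))+\alpha L_F(s(w),u)-\frac\rho2\norm u^2 .
\]
We write $\Phi(w)=\max_{u\in\cU}G(w,u)$. Taking $u=0$ shows that $\Phi\ge0$.

\section{Algorithm}\label{sec:alg}

The inputs are a starting point $\bar w$, a temperature $\tau$, step sizes $\eta_1,\eta_2$ and a horizon $H$. Let $u_0=0$ and $w_0\sim\mathcal N(\bar w,\tau I)$. At step $t$, draw a fresh index $i$, decoy choice and noise $\zeta$. These define the observation $O(w)$ and the unbiased estimate
\[
\widehat G_t(w,u)=\ell(s_i(w),y_i)+2\alpha B\log\frac{q_u(z_i\mid O(w))}{p_{z_i}}-\frac\rho2\norm u^2
\]
of $G(w,u)$. With independent $\xi_t\sim\mathcal N(0,I)$, update both players simultaneously:
\begin{align*}
u_{t+1}&=\mathrm{proj}_{\cU}\big(u_t+\eta_1\nabla_u\widehat G_t(w_t,u_t)\big),\\
w_{t+1}&=w_t-\eta_2\nabla_w\widehat G_t(w_t,u_t)+\sqrt{2\eta_2\tau}\,\xi_t .
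\end{align*}

\noindent\textbf{Stopping:}
Draw $\theta$ uniformly from $[0,H]$. Take $\lfloor\theta/\eta_2\rfloor$ steps, followed by one step with $\eta_2$ replaced by the remainder $\theta-\eta_2\lfloor\theta/\eta_2\rfloor$. Output the resulting weights $\hat w$.

\section{Theoretical Results}

\subsection{Gaussian Noise}

We first show that the usual choice of noise fails. Let $\cL^{\rm G}(s)=L_C(s)+\alpha I(O;Z)$, where $I$ is mutual information and $O$ is now $\tilde s$ plus centered Gaussian noise. This is the objective against the best cross-entropy adversary.

\begin{theorem}[Bad Local Minima]\label{thm:gauss}
Fix $B$ and the variance of the noise. There are $\alpha_0,c_0>0$ with the following property. For every $\alpha\ge\alpha_0$ and every $N$ divisible by $8$, there are two equal groups, labels taking at most $8$ values in $[0.1,0.9]$, and a vector $s$ such that $\cL^{\rm G}(s)\ge\inf\cL^{\rm G}+\frac1{20}$ and
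\[
\cL^{\rm G}(s')\ge\cL^{\rm G}(s)+\frac{\norm{s'-s}^2}{10N}\qquad\text{whenever }\norm{s'-s}_\infty\le c_0 .
\]
\end{theorem}

\noindent
Thus neither more data nor a larger weight on fairness removes the trap.

\begin{proof}
Call the groups $z=\pm1$. Put $h=1/\alpha$, $t_1=-\frac12$ and $t_2=\frac12$. For reals $b_j,c_j$ chosen below and a constant $C>2\max|c_j|$, give group $z$ exactly $N/8$ scores at each of the four points
\[
t_j+zhb_j\pm\sqrt{h(C+2zc_j)},\qquad j=1,2 .
\]
Let $k_x$ be the noise density centered at $x$. Let $f_z$ and $f$ be the densities of $O$ in group $z$ and overall, and put $\Psi_z(x)=\frac12\int k_x\log(f_z/f)$. Keeping the adversary fixed at its best response to $s$ gives a lower bound on the information at any $s'$, with equality at $s$. Hence
\begin{equation}\label{eq:gausslb}
\cL^{\rm G}(s')-\cL^{\rm G}(s)\ge\frac1N\sum_i\big(P_i(s_i')-P_i(s_i)\big),\qquad P_i(x)=\ell(x,y_i)+\alpha\Psi_{z_i}(x).
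\end{equation}

As $h\to0$, the density $f$ tends to a positive density $f_*$. By Taylor expansion,
\[
\frac{f_z-f}h\to zg,\qquad g=\frac14\sum_j\big(b_j\partial_xk_x+c_j\partial_x^2k_x\big)\big|_{x=t_j}.
\]
For bounded $x$, each $x$-derivative of $k_x(o)$ is at most $C'e^{C'|o|}k_0(o)$ in absolute value, and $f_z(o)\ge e^{-C'|o|}k_0(o)/C'$. So $h^{-1}|\log(f_z/f)|\le C''e^{C''|o|}$. By dominated convergence, $\alpha\Psi_z\to z\psi$ in $C^2[-1,1]$, where $\psi(x)=\frac12\int k_xg/f_*$.

The linear map from $(b_j,c_j)_j$ to $(\psi'(t_j),\psi''(t_j))_j$ is $\frac18$ times the Gram matrix, in $L^2(1/f_*)$, of the four functions $\partial_xk_x$ and $\partial_x^2k_x$ at $x=t_1,t_2$. After division by $k_0$, these are polynomials of degrees one and two multiplied by two different exponentials, so they are linearly independent. We can therefore arrange $\psi'(\pm\frac12)=\mp\frac14$ and $\psi''(\pm\frac12)=0$.

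Now choose the labels $y_i=\sigma(s_i)+\alpha\Psi_{z_i}'(s_i)$, so that $P_i'(s_i)=0$. Since $\sigma'(\frac12)>0.23$, for small $h$ we have $P_i''\ge0.2$ within a fixed distance $c_0$ of $s_i$. Together with \eqref{eq:gausslb}, this proves the local bound.

To three decimals, the labels near $t_1$ and $t_2$ tend to $0.128$ and $0.872$ in group $-1$, and to $0.628$ and $0.372$ in group $+1$. Exchange the scores of the two halves of group $+1$. The information does not change, and $L_C$ falls by an amount that tends to $\frac14\big(\frac32-2\sigma(\frac12)\big)>\frac1{20}$.
\end{proof}

\subsection{Uniform Noise}

We return to the model of Section~\ref{sec:model}.

\begin{theorem}[Global Optimality]\label{thm:main}
Assume \eqref{eq:smooth} and \eqref{eq:size}. Let $\kappa,\delta\in(0,1]$, let $\bar w$ be arbitrary, and put $\cL_0=\cL(s(\bar w))$. The parameters of the algorithm can be chosen so that $d$ and the number of steps are bounded by a fixed polynomial in $n,N,B,L,\alpha,1/\eps,1/\nu,1/\kappa,1/\delta$, and
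\[
\PP\big[\,\hat w\in\Omega_\kappa\text{ and }s(\hat w)\text{ is not an $\eps$-solution}\,\big]\le\delta .
\]
Moreover, $\E\norm{\hat w-\bar w}^2\le R^2$, where $R$ is bounded by a fixed polynomial in $N$, $\alpha$, $\cL_0$, $1/\eps$, $1/\nu$, $1/\kappa$, $1/\delta$ and does not depend on $n$, $B$ or $L$.
\end{theorem}

\noindent
The second assertion is what keeps a wide network inside $\Omega_\kappa$. Before the proof, we record what an $\eps$-solution provides.

\begin{corollary}[Price of Fairness]\label{cor:price}
Let $s$ be an $\eps$-solution. Then $L_C(s)\le L_C(S)+\eps$ for every randomized score $S$ with $U(S)\le U(s)$, and in particular for every $S$ that satisfies statistical parity. For any $t_0\in\R$, accept sample $i$ with probability $\sigma(s_i-t_0)$. Then the acceptance rate of group $z$ is within $(\alpha p_z)^{-1/2}$ of the overall rate.
\end{corollary}

\begin{proof}
The first claim follows from $\cL(s)\le\cL(S)+\eps$. For the second, $U(s)\le(\log2+\eps)/\alpha\le2/\alpha$. The two rates differ by $|\int(F_z-F)(t)\,\sigma'(t-t_0)\,dt|$. Apply Cauchy--Schwarz, \eqref{eq:pinsker} and $\int(\sigma')^2=\frac16$.
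\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. Throughout, we use
\[
\Lambda=1+2\alpha,\qquad \gamma=\frac{\eps\nu}{20m}.
\]
Condition \eqref{eq:size} gives $2\alpha/(3N_z)\le\gamma$.

\subsubsection{Analysis of the Adversary}

\begin{lemma}\label{lem:adv}
Let $d=\lceil(384\,\alpha NB/\tau)^2\rceil$ and $\rho=\tau/(4K(d+1))$. Then, for every $w$,
\[
\cL(s(w))-\tau\le\Phi(w)\le\cL(s(w)).
\]
\end{lemma}

\begin{proof}
Given $Z=z$, for almost every $t\in(-B,B)$, the density of $O$ is $a_z(t)/(2B)$ at $t$ and $(1-a_z(t))/(2B)$ at $t+2B$. Therefore $2B\,I(O;Z)=U(s)$. By Gibbs' inequality, $L_F(s,u)\le U(s)$, which proves the upper bound.

Equality in Gibbs' inequality holds for the posterior $p_ze^{v_z(o)}$, where
\[
v_z(t)=\log\frac{a_z(t)}{a(t)},\qquad v_z(t+2B)=\log\frac{1-a_z(t)}{1-a(t)} .
\]
The $v_z$ are step functions bounded by $\log3<2$, and their jumps lie in a common set of at most $2N+1\le3N$ points. Put $o_j=-B+4Bj/d$ and $u_{zj}=v_z(o_j)$. Then $\sum_ju_{zj}\varphi_j(o)$ is the expectation of $v_z$ at a random grid point with mean $o$ and variance at most $4B^2/d$. If $o$ is at distance $x$ from the nearest jump, Chebyshev's inequality bounds the error by $4\min\{1,4B^2/(dx^2)\}$. Integrating around each jump gives
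\[
\int_{-B}^{3B}\max_z\Big|\sum_ju_{zj}\varphi_j(o)-v_z(o)\Big|\,do\le\frac{96NB}{\sqrt d}.
\]
Log-probabilities are $2$-Lipschitz in the logits for the maximum norm, and the density of $O$ is at most $1/(2B)$. So $\alpha L_F(s,u)\ge\alpha U(s)-192\alpha NB/\sqrt d\ge\alpha U(s)-\tau/2$. Finally, $\frac\rho2\norm u^2\le\tau/2$.
\end{proof}

\subsubsection{Sliding a Single Score}

Fix $s\in\R^N$, with its functions $a_z$ and $a$. Define the potentials of group $z$ and of sample $i$ by
\[
V_z(x)=A(x)+\frac\alpha2\int_0^x\big(\logit a(t)-\logit a_z(t)\big)\,dt,\qquad P_i(x)=V_{z_i}(x)-y_ix .
\]

\begin{lemma}\label{lem:pot}
The following hold.
\begin{enumerate}
\item[(a)] $V_z$ is convex on every interval whose interior contains no score of group $z$.
\item[(b)] For every randomized score $S$, we have $\cL(S)-\cL(s)\ge\frac1N\sum_i\E[P_i(S_i)-P_i(s_i)]$.
\item[(c)] For all $k$ and $t$, we have $N[\cL(s+te_k)-\cL(s)]\le P_k(s_k+t)-P_k(s_k)+\gamma|t|$.
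\item[(d)] For all $s'\in\R^N$, we have $|\cL(s')-\cL(s)|\le\Lambda\norm{s'-s}_1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inside an interval as in (a), $a_z$ is constant, while $a$ and $A'$ are nondecreasing. This proves (a).

The function $\cJ$ is convex on $[0,1]^K$, because relative entropy is jointly convex. Since $a,a_z\in[\frac14,\frac34]$,
\[
\frac{\partial\cJ}{\partial F_z}=\frac{p_z}2(\logit a_z-\logit a),\qquad
\Big|\frac{\partial\cJ}{\partial F_z}\Big|\le p_z\log3,\qquad
\frac{\partial^2\cJ}{\partial F_z^2}\le\frac{p_z}{4a_z(1-a_z)}\le\frac{4p_z}3 .
\]
Passing from $s$ to $S$ changes $p_zF_z(t)$ by $\frac1N\sum_{i:z_i=z}\E[\mathbf 1\{S_i\le t\}-\mathbf 1\{s_i\le t\}]$. If $\cJ$ is replaced at each $t$ by its tangent plane, the change in $\cL$ is thus exactly the right side of (b). Convexity gives (b).

Moving one score of group $z$ by $t$ changes $F_z$ by $\pm1/N_z$ on an interval of length $|t|$. The Taylor remainder, multiplied by $N$, is at most
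\[
N\alpha|t|\cdot\frac12\cdot\frac{4p_z}{3N_z^2}=\frac{2\alpha|t|}{3N_z}\le\gamma|t| .
\]
This proves (c). Part (d) follows from the bound on the first derivatives of $\cJ$ and from $|\partial_s\ell|\le1$.
\end{proof}

Part (a) is where the uniform noise matters. It says that a barrier in the way of one sample has a sample of the same group sitting on top of it. If the barrier is low, the first sample can cross it. If it is high, the second can slide down from it.

\begin{lemma}[Sliding]\label{lem:slide}
Suppose that $s$ is not an $\eps$-solution, and let $0<b\le\eps/2$. Write $\Delta_k(t)=N[\cL(s+te_k)-\cL(s)]$. Then there are $k\in[N]$ and $t_*$ with $|t_*|\le2b/\gamma$ such that
\[
\Delta_k(t_*)\le-b,\qquad\text{and}\qquad\Delta_k(t)\le b\ \text{ for all $t$ between $0$ and $t_*$.}
\]
\end{lemma}

\begin{proof}
\emph{A badly placed sample.}
Choose $S$ with $\Gamma=\cL(s)-\cL(S)>\eps$. We may assume $\cL(S)\le\log2$, since otherwise the zero score is better. From $\ell(x,y_i)\ge\nu|x|$ we get
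\[
\frac1N\sum_i\E|s_i-S_i|\le\frac{\Gamma+2\log2}\nu\le\frac{5\Gamma}{2\eps\nu}.
\]
Put $\lambda=\eps\nu/5=4m\gamma$. By Lemma~\ref{lem:pot}(b), the average over $i$ of $\E[P_i(s_i)-P_i(S_i)-\lambda|s_i-S_i|]$ is at least $\Gamma/2$. So there are $i$ and $x^*\in\R$ with
\begin{equation}\label{eq:bad}
P_i(s_i)-P_i(x^*)\ge\eps/2+\lambda|x^*-s_i| .
\end{equation}
Let $z=z_i$, and let $\mathcal I$ be the closed interval with endpoints $s_i$ and $x^*$.

\emph{A slope away from all labels.}
Consider $[y_i-\lambda,y_i]$ if $x^*>s_i$, and $[y_i,y_i+\lambda]$ otherwise. This closed interval has length $4m\gamma$, so it is not covered by $m$ open intervals of length $4\gamma$. It therefore contains a point $c$ at distance at least $2\gamma$ from every label. Note that $y_i-c$ has the sign of $x^*-s_i$. Put $W(x)=V_z(x)-cx$. Since $|y_i-c|\le\lambda$, inequality \eqref{eq:bad} gives
\begin{equation}\label{eq:drop}
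W(x^*)\le W(s_i)-\eps/2 .
\end{equation}
For any sample $k$ of group $z$ and any $t$ with the sign of $y_k-c$, Lemma~\ref{lem:pot}(c) gives
\begin{equation}\label{eq:move}
\Delta_k(t)\le W(s_k+t)-W(s_k)-\gamma|t| .
\end{equation}

\emph{The top of the barrier.}
By Lemma~\ref{lem:pot}(a), the maximum of $W$ on $\mathcal I$ is attained at $x^*$ or at a score of group $z$. By \eqref{eq:drop}, it is not attained at $x^*$. So it is attained at some $s_j$ with $z_j=z$. Let $h=W(s_j)-W(s_i)\ge0$.

Suppose $h\le b$. Take $k=i$ and move toward $x^*$. By \eqref{eq:move}, $\Delta_i(t)\le b-\gamma|t|$ while $s_i+t\in\mathcal I$. At $x^*$ we have $\Delta_i\le-\eps/2\le-b$ by \eqref{eq:drop}. Stop at $x^*$ or at distance $2b/\gamma$, whichever comes first.

Suppose $h>b$. Then $s_j$ is interior to $\mathcal I$. Take $k=j$ and move in the direction of the sign of $y_j-c$. By \eqref{eq:move}, $\Delta_j(t)\le-\gamma|t|$ while $s_j+t\in\mathcal I$, and $\Delta_j\le-h<-b$ at the endpoint of $\mathcal I$ in that direction. Stop at that endpoint or at distance $b/\gamma$, whichever comes first.
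\end{proof}

\subsubsection{From Slides to a Functional Inequality}

The payoff $G$ is smooth and strongly concave in $u$, so $\Phi$ is $C^1$. For a positive $C^1$ probability density $\mu$ on $\R^n$, define
\[
\cD(\mu)=\int\norm{\nabla\Phi+\tau\nabla\log\mu}^2\,\mu .
\]
Let $\mathcal B$ be the set of $w\in\Omega_\kappa$ for which $s(w)$ is not an $\eps$-solution. Put
\[
\beta=2\log\frac{32e^3N\Lambda}{\gamma\delta},\qquad
C_0=\frac{16\,e^{\beta+2}N^3\beta^3\Lambda}{\gamma^3\kappa^2},\qquad
r=\frac{2N\beta\tau}\gamma .
\]

\begin{lemma}\label{lem:hardy}
Let $d$ and $\rho$ be as in Lemma~\ref{lem:adv}, and let $\tau$ be small enough that
\begin{equation}\label{eq:tau1}
N\beta\tau\le\frac\eps2,\qquad \frac{3NL^2r}{\kappa^3}\le\frac1{2n},\qquad \frac{\Lambda Lr^2}{2\kappa^2}\le\tau .
\end{equation}
Then $\mu(\mathcal B)\le\delta/2+C_0\cD(\mu)$ for every positive $C^1$ probability density $\mu$.
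\end{lemma}

\noindent
The constant $C_0$ is polynomial, and it does not depend on $\tau$ or on $n$.

\begin{proof}
\emph{Lifting slides to the weights.}
On $\Omega_\kappa$, let $X_k=J^\top(JJ^\top)^{-1}e_k$ and $T_{k,t}(w)=w+tX_k(w)$. Then $JX_k=e_k$ and $\norm{X_k}\le1/\kappa$. The matrix $J$ has norm at most $\sqrt NL$ and is $\sqrt NL$-Lipschitz. For two points of $\Omega_\kappa$ with Jacobians $J$ and $J'$, the resolvent identity bounds the difference of the $X_k$ by $(\kappa^{-2}+2\sqrt NL\kappa^{-3})\norm{J-J'}$. So $X_k$ is $3NL^2\kappa^{-3}$-Lipschitz on $\Omega_\kappa$.

Let $|t|\le r$. By \eqref{eq:tau1}, $T_{k,t}$ is injective, and its inverse is $(1-\frac1{2n})^{-1}$-Lipschitz. The inverse thus expands volume by a factor of at most $2$, and
\begin{equation}\label{eq:vol}
\int_{\Omega_\kappa}g\circ T_{k,t}\le2\int_{\R^n}g\qquad\text{for all measurable }g\ge0 .
\end{equation}
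Also, $\norm{s(T_{k,t}w)-s(w)-te_k}_\infty\le Lr^2/(2\kappa^2)$. By Lemma~\ref{lem:pot}(d), \eqref{eq:tau1} and Lemma~\ref{lem:adv},
\begin{equation}\label{eq:lift}
\Phi(T_{k,t}w)-\Phi(w)\le\cL(s(w)+te_k)-\cL(s(w))+2\tau .
\end{equation}

\emph{Few slides cover $\mathcal B$.}
For $w\in\mathcal B$, apply Lemma~\ref{lem:slide} with $b=N\beta\tau$. Round $t_*$ toward zero to a multiple $t$ of $N\tau/\Lambda$. This changes $\cL$ by at most $\tau$, so $t\ne0$. By \eqref{eq:lift},
\begin{equation}\label{eq:cover}
\Phi(T_{k,t}w)\le\Phi(w)-(\beta-3)\tau,\qquad \Phi(T_{k,t'}w)\le\Phi(w)+(\beta+2)\tau
\end{equation}
for all $t'$ between $0$ and $t$. Let $\mathcal B_{k,t}$ be the set of $w\in\Omega_\kappa$ that satisfy \eqref{eq:cover}. Since $0<|t|\le r$, at most $M=4N\beta\Lambda/\gamma$ of these closed sets cover $\mathcal B$.

\emph{Bounding each set.}
Put $\pi=e^{-\Phi/\tau}$ and $\phi=\sqrt{\mu/\pi}$. Then $\int\phi^2\pi=1$ and $\int\norm{\nabla\phi}^2\pi=\cD(\mu)/(4\tau^2)$. We do not need $\pi$ to be integrable. Integrating along the segment from $w$ to $T_{k,t}w$ and using Cauchy--Schwarz,
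\[
\phi(w)^2\le2\phi(T_{k,t}w)^2+\frac{2r^2}{\kappa^2}\int_0^1\norm{\nabla\phi(T_{k,vt}w)}^2\,dv .
\]
On $\mathcal B_{k,t}$, \eqref{eq:cover} gives $\pi(w)\le e^{3-\beta}\pi(T_{k,t}w)$ and $\pi(w)\le e^{\beta+2}\pi(T_{k,vt}w)$. Multiply by $\pi(w)$, integrate over $\mathcal B_{k,t}$ and apply \eqref{eq:vol}:
\[
\mu(\mathcal B_{k,t})\le4e^{3-\beta}+\frac{r^2e^{\beta+2}}{\kappa^2\tau^2}\,\cD(\mu).
\]
Now sum over the sets. Since $\beta\le e^{\beta/2}$, we have $4Me^{3-\beta}\le\delta/2$. The coefficient of $\cD(\mu)$ is at most $Mr^2e^{\beta+2}/(\kappa\tau)^2=C_0$.
\end{proof}

\subsubsection{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.}
Let $H=2C_0(2\cL_0+5)/\delta$. Note that $m,K\le N$, and that $\cL_0\le1+\Lambda B$ by Lemma~\ref{lem:pot}(d). Given $\tau\le1$, take $d$ and $\rho$ from Lemma~\ref{lem:adv}. On $\R^n\times\cU$, the gradient and Hessian of every $\widehat G_t$ are bounded by a number $C_1$ that is polynomial in $B,L,\alpha,K,d$. We may assume that $C_1$ also exceeds the diameter of $\cU$. Choose $\tau$ to satisfy \eqref{eq:tau1} and
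\begin{equation}\label{eq:tau2}
\Lambda L\sqrt{n\tau}\le1,\qquad \frac{n\tau}2\log\Big(3+6H+\frac{3C_1^2H^2}{n\tau}\Big)\le1 .
\end{equation}
Since $C_1$ is polynomial in $1/\tau$ and appears only inside the logarithm, an inverse-polynomial $\tau$ suffices. Let $\eta_2=\eta_1^4$, with $\eta_1\le1$ chosen below.

\emph{Interpolation.}
Write $g_t=\nabla_w\widehat G_t(w_t,u_t)$. Realize the Gaussian perturbations through a Brownian motion $\mathsf W$, and define
\[
w(\theta)=w_t-(\theta-t\eta_2)g_t+\sqrt{2\tau}\,(\mathsf W_\theta-\mathsf W_{t\eta_2}),\qquad t\eta_2\le\theta\le(t+1)\eta_2 .
\]
Its density $\mu_\theta$ is positive and smooth, and the law of $\hat w$ is $\frac1H\int_0^H\mu_\theta\,d\theta$. The densities solve the Fokker--Planck equation with drift $-\E[g_t\mid w(\theta)=w]$, as in \cite{bala}. That is, $\partial_\theta\mu_\theta+\nabla\cdot(\mu_\theta v_\theta)=0$, where
\[
v_\theta=-(\nabla\Phi+\tau\nabla\log\mu_\theta)-\mathsf e_\theta,\qquad
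\mathsf e_\theta(w)=\E[g_t\mid w(\theta)=w]-\nabla\Phi(w).
\]

\emph{The drift error.}
We show that an inverse-polynomial $\eta_1$ gives
\begin{equation}\label{eq:err}
\int_0^H\E\norm{\mathsf e_\theta(w(\theta))}^2\,d\theta\le1 .
\end{equation}
Put $\chi=C_1/\rho$. Since $G$ is $\rho$-strongly concave in $u$, its maximizer $u^*(w)$ is $\chi$-Lipschitz, and $\nabla\Phi(w)=\nabla_wG(w,u^*(w))$ is $2C_1\chi$-Lipschitz \cite[Lemma 4.3]{lin}. Within one step, $w$ moves in $L^2$ by at most
\[
\omega=\eta_2C_1+\sqrt{2n\eta_2\tau}\le(C_1+\sqrt{2n})\,\eta_1^2 .
\]
Let $D_t=\E\norm{u_t-u^*(w_t)}^2$. Strong concavity and nonexpansiveness of the projection give $\E\norm{u_{t+1}-u^*(w_t)}^2\le(1-2\eta_1\rho)D_t+\eta_1^2C_1^2$. Replacing $u^*(w_t)$ by $u^*(w_{t+1})$ adds at most $2C_1\chi\omega$. Hence
\[
D_t\le(1-2\eta_1\rho)^tC_1^2+\frac{\eta_1C_1^2}{2\rho}+\frac{C_1\chi\omega}{\eta_1\rho}.
\]

Next consider the sampling error $\varsigma=g_t-\nabla_wG(w_t,u_t)$. Conditionally on the history before step $t$, it has mean zero and norm at most $2C_1$. Under this conditioning, $w(\theta)$ equals a constant minus $\vartheta\varsigma$ plus independent $\mathcal N(0,2\tau\vartheta I)$ noise, where $\vartheta\le\eta_2$. So the conditional mutual information of $\varsigma$ and $w(\theta)$ is at most $\vartheta\,\E\norm\varsigma^2/(4\tau)\le\eta_2C_1^2/\tau$. The posterior mean of $\varsigma$ has norm at most $4C_1$ times the total variation distance between posterior and prior. By the inequalities of Pinsker and Jensen, $\E\norm{\E[\varsigma\mid w(\theta)]}^2\le8C_1^4\eta_2/\tau$.

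Adding the errors from sampling, from the adversary's lag and from the motion within a step,
\[
\E\norm{\mathsf e_\theta(w(\theta))}^2\le3\Big(\frac{8C_1^4\eta_2}\tau+C_1^2D_t+4C_1^2\chi^2\omega^2\Big).
\]
Since $\sum_t\eta_2(1-2\eta_1\rho)^t\le\eta_1^3/(2\rho)$, the integral over $[0,H]$ is at most $\eta_1$ times a polynomial in $H,C_1,n,1/\rho,1/\tau$. This proves \eqref{eq:err}. The number of steps, at most $H/\eta_2+1$, is then polynomial.

\emph{Free energy.}
Let $\mathcal F(\theta)=\int\Phi\mu_\theta+\tau\int\mu_\theta\log\mu_\theta$. The drift is bounded and the initial law is Gaussian. Under these conditions the Fisher information of $\mu_\theta$ is integrable in time \cite[Section 7.4]{bkrs}. Consequently $\mu_\theta$ is an absolutely continuous curve in the Wasserstein metric, with speed at most $\norm{v_\theta}_{L^2(\mu_\theta)}$, and the chain rule holds for $\mathcal F$ \cite[Chapters 8 and 10]{ags}. So, for almost every $\theta$,
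\[
\mathcal F'(\theta)=\int\inp{\nabla\Phi+\tau\nabla\log\mu_\theta,\,v_\theta}\,\mu_\theta
\le-\frac12\cD(\mu_\theta)+\frac12\int\norm{\mathsf e_\theta}^2\mu_\theta .
\]
We have $\Phi\ge0$ and $\E\Phi(w_0)\le\cL_0+\Lambda L\sqrt{n\tau}\le\cL_0+1$. Also,
\[
\E\norm{w(H)-\bar w}^2\le3(n\tau+C_1^2H^2+2n\tau H).
\]
A Gaussian maximizes entropy for a given second moment. By \eqref{eq:tau2}, the entropy of $\mu_H$ therefore exceeds that of $\mu_0$ by at most $1/\tau$. Thus $\mathcal F(0)-\mathcal F(H)\le\cL_0+2$, and \eqref{eq:err} gives
\[
\int_0^H\cD(\mu_\theta)\,d\theta\le2\cL_0+5 .
\]

\emph{Conclusion.}
By Lemma~\ref{lem:hardy},
\[
\PP[\hat w\in\mathcal B]\le\frac\delta2+\frac{C_0(2\cL_0+5)}H=\delta .
\]
Finally, $\int_0^H\norm{v_\theta}_{L^2(\mu_\theta)}^2\,d\theta\le4\cL_0+12$. The bound on the Wasserstein speed gives, for every $\theta\le H$,
\[
\big(\E\norm{w(\theta)-\bar w}^2\big)^{1/2}\le R:=1+\sqrt{H(4\cL_0+12)} .\qedhere
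\]
\end{proof}

\section{The Jacobian Condition}

\subsection{Wide Networks}

Let $x_1,\dots,x_N$ be unit vectors, no two of them parallel. Let $c_k$ be the coefficients of $\tanh'$ in the orthonormal Hermite basis, and let $\lambda_0$ be the least eigenvalue of the matrix with entries
\[
\sum_{k\ge0}c_k^2\,2^{-k-1}\inp{x_i,x_j}^k .
\]
Then $\lambda_0>0$. Indeed, each matrix $(\inp{x_i,x_j}^k)_{ij}$ is positive semidefinite, these matrices tend to the identity, and infinitely many $c_k$ are nonzero.

We encode the noise input of Remark~\ref{rem:copies} as a basis vector, so that the network receives $\hat x=(x,e_q)/\sqrt2$ with $q$ uniform on $[Q]$. For an even width $M$, the score is
\[
s(w;\hat x)=\frac1{\sqrt M}\sum_{j=1}^M(-1)^j\tanh\inp{w^{(j)},\hat x}.
\]
The starting point has $\bar w^{(2j-1)}=\bar w^{(2j)}\sim\mathcal N(0,I)$, independently for each pair.

\begin{theorem}[Two-Layer Networks]\label{thm:wide}
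Let the labels in $[\nu,1-\nu]$ and the groups be arbitrary, and let $\alpha>0$ and $\eps,\delta\in(0,1]$. Suppose that $M$ exceeds a fixed polynomial in $N,\alpha,1/\eps,1/\nu,1/\lambda_0,1/\delta$. Then the algorithm of Section~\ref{sec:alg} outputs an $\eps$-solution with probability at least $1-3\delta$. The degree $d$ and the number of steps are polynomial in the same quantities, $M$ and the input dimension.
\end{theorem}

\begin{proof}
Work with the $N'=NQ$ copies, for which \eqref{eq:size} holds. Condition \eqref{eq:smooth} holds with $B=\sqrt M$ and $L=1$. The paired initialization gives $s(\bar w)=0$, so $\cL_0=\log2$.

The entry of $\E[J(\bar w)J(\bar w)^\top]$ for the copies $(i,q)$ and $(j,q')$ is
\[
\sum_{k\ge0}c_k^2\,2^{-k-1}\big(\inp{x_i,x_j}+\mathbf 1\{q=q'\}\big)^{k+1}.
\]
Every term of the binomial expansion is a positive semidefinite matrix. Keeping only the terms $\inp{x_i,x_j}^k\mathbf 1\{q=q'\}$ shows that the expectation is at least $\lambda_0I$. Each entry of $JJ^\top$ is an average of $M/2$ independent variables in $[-1,1]$. If $M\ge64N'^2\lambda_0^{-2}\log(2N'^2/\delta)$, Hoeffding's inequality gives $J(\bar w)J(\bar w)^\top\succeq\frac34\lambda_0I$ with probability at least $1-\delta$.

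Apply Theorem~\ref{thm:main} with $\kappa=\sqrt{\lambda_0}/2$. Its radius $R$ does not depend on $M$. By Markov's inequality, $\norm{\hat w-\bar w}\le R/\sqrt\delta$ with probability at least $1-\delta$. Each score has Hessian of norm at most $M^{-1/2}$, so $J$ is $\sqrt{N'/M}$-Lipschitz. If $M\ge9N'R^2/(\delta\lambda_0)$, then on the two events above $\norm{J(\hat w)-J(\bar w)}\le\sqrt{\lambda_0}/3$. Since $\sqrt{3/4}-\frac13>\frac12$, this gives $\hat w\in\Omega_\kappa$. A union bound finishes the proof.
\end{proof}

\subsection{Linear Classifiers}

Without a condition on the Jacobian, it is hard even to compete with the best model in the class.

\begin{theorem}[Hardness]\label{thm:hard}
Let $s_i(w)=\inp{w,x_i}$, with two equal groups and labels in $\{\frac14,\frac12,\frac34\}$. For every sufficiently large constant $\alpha$, it is NP-hard to distinguish $\inf_w\cL(s(w))\le\log2-\frac1{32}$ from $\inf_w\cL(s(w))=\log2$.
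\end{theorem}

\begin{proof}
We use the PCP theorem \cite{almss} and the standard reduction from 3SAT to Not-All-Equal 3SAT. For some constant $c>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a fraction $c$ of the clauses.

Represent the literals of variable $j\ge1$ by $\pm e_j$. For each clause with literals $l_1,l_2,l_3$, put the eight vectors $\pm l_1,\pm l_2,\pm l_3,\pm(l_1+l_2+l_3)$ into group 1, with label $\frac12$. Group 2 has the same size. Half of it is $e_0$ with label $\frac34$, and half is $-e_0$ with label $\frac14$. Note that
\[
\ell(s,y)=\log2+\log\cosh(s/2)-(y-\tfrac12)s .
\]

Given a satisfying assignment, set $w_0=\frac12$ and $w_j=\pm\frac12$ accordingly. The scores of both groups are uniform on $\{\pm\frac12\}$. So $U=0$ and $L_C\le\log2+\frac1{32}-\frac1{16}$.

In the other case, take any $w$ and put $v=|w_0|$. Then $L_C\ge\log2-v/8$, so we may assume $v>0$. Consider the assignment given by the signs of the $w_j$. In a violated clause, the three literal scores are all nonnegative or all nonpositive. So one of them, or their sum, has absolute value outside $[3v/4,5v/4]$. At least a fraction $c/4$ of group 1 has such a score. The scores of group 1 are symmetric about zero, and those of group 2 are $\pm v$. Hence $|F_1-F_2|\ge c/16$ throughout $(3v/4,v)$ or throughout $(v,5v/4)$. By \eqref{eq:pinsker},
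\[
U\ge\frac18\int(F_1-F_2)^2\ge\frac{c^2v}{8192}.
\]
For $\alpha\ge1024/c^2$ it follows that $\cL\ge\log2$, with equality at $w=0$.
\end{proof}

\noindent
Repeating all samples does not change the objective, so the hardness persists under \eqref{eq:size}.

\section{Limitations and Future Work}

Our guarantees concern the training objective, for models that can move each training score separately. They imply no generalization bound. A population guarantee for models of bounded capacity is the main question left open, and Theorem~\ref{thm:hard} suggests that it will need assumptions on the data.

The polynomials in Theorem~\ref{thm:main} have large degree, and the adversary's degree is far above the value $2$ used in \cite{ck}. We have not optimized these bounds and have run no experiments. We use the plain descent-ascent update. Whether the projected update of \cite{zhang,ck} has the same guarantee remains open, as does whether the decoys can be dropped.

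Finally, the sliding argument uses the order of the real line and the convexity of $\cJ$. Vector-valued representations lack the first, and false discovery parity is not a convex condition on the score distributions. Both appear to need new ideas.

\begin{thebibliography}{99}\small

\bibitem{agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.

\bibitem{agarwal2} A.~Agarwal, M.~Dud\'ik, and Z.~S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. In \emph{ICML}, 2019.

\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{arjovsky} M.~Arjovsky and L.~Bottou. Towards principled methods for training generative adversarial networks. In \emph{ICLR}, 2017.

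\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem{renyi} S.~Baharlouei, M.~Nouiehed, A.~Beirami, and M.~Razaviyayn. R\'enyi fair inference. In \emph{ICLR}, 2020.

\bibitem{fferm} S.~Baharlouei, S.~Patel, and M.~Razaviyayn. f-FERM: A scalable framework for robust fair empirical risk minimization. arXiv:2312.03259, 2023.

\bibitem{bala} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and M.~Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. In \emph{COLT}, 2022.

\bibitem{bkrs} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{boufadene} S.~Boufad\`ene and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

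\bibitem{cao} J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

\bibitem{ck} L.~E. Celis and V.~Keswani. Improved adversarial learning for fair classification. arXiv:1901.10443, 2019.

\bibitem{chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein barycenters. In \emph{NeurIPS}, 2020.

\bibitem{das} A.~Das, D.~Nagaraj, and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In \emph{COLT}, 2023.

\bibitem{delara} L.~de Lara, M.~Deronzier, A.~Gonz\'alez-Sanz, and V.~Foy. On the nonconvexity of push-forward constraints and its consequences in machine learning. arXiv:2403.07471, 2024.

\bibitem{du} S.~S. Du, J.~D. Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.

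\bibitem{edwards} H.~Edwards and A.~Storkey. Censoring representations with an adversary. In \emph{ICLR}, 2016.

\bibitem{legouic} T.~Le Gouic, J.-M. Loubes, and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.

\bibitem{liu} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In \emph{FOCS}, 2024.

\bibitem{louppe} G.~Louppe, M.~Kagan, and K.~Cranmer. Learning to pivot with adversarial networks. In \emph{NeurIPS}, 2017.

\bibitem{fermi} A.~Lowy, S.~Baharlouei, R.~Pavan, M.~Razaviyayn, and A.~Beirami. A stochastic optimization framework for fair risk minimization. \emph{Transactions on Machine Learning Research}, 2022.

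\bibitem{madras} D.~Madras, E.~Creager, T.~Pitassi, and R.~Zemel. Learning adversarially fair and transferable representations. In \emph{ICML}, 2018.

\bibitem{rychener} Y.~Rychener, B.~Taskesen, and D.~Kuhn. Metrizing fairness. arXiv:2205.15049, 2022.

\bibitem{sonderby} C.~K. S{\o}nderby, J.~Caballero, L.~Theis, W.~Shi, and F.~Husz\'ar. Amortised MAP inference for image super-resolution. In \emph{ICLR}, 2017.

\bibitem{sun} R.~Sun, T.~Fang, and A.~Schwing. Towards a better global loss landscape of GANs. In \emph{NeurIPS}, 2020.

\bibitem{tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

\bibitem{coulomb} T.~Unterthiner, B.~Nessler, C.~Seward, G.~Klambauer, M.~Heusel, H.~Ramsauer, and S.~Hochreiter. Coulomb GANs: Provably optimal Nash equilibria via potential fields. In \emph{ICLR}, 2018.

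\bibitem{zhang} B.~H. Zhang, B.~Lemoine, and M.~Mitchell. Mitigating unwanted biases with adversarial learning. In \emph{AIES}, 2018.

\bibitem{zlc} Y.~Zhang, P.~Liang, and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
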